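# Minimax PAC Bounds for Episodic Finite-Horizon MDPs with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constrained Markov decision process (CMDP), an agent minimizes one expected cost while keeping $I$ others below given thresholds. We study episodic CMDPs with $S$ states, $A$ actions, horizon $H$ and unknown stationary transitions. For every $\epsilon\in(0,1]$, we give an online algorithm that, with probability at least $1-\delta$, plays an $\epsilon$-optimal Markov policy in all but $\tilde{\mathcal O}\big(\frac{SAH^2}{\epsilon^2}\log\frac{I+1}{\delta}\big)$ episodes. The bound requires only feasibility, has no lower-order term, and does not depend on the number of successor states. Up to logarithmic factors, it matches the lower bound for unconstrained MDPs. A second algorithm attains the same leading term for all $\epsilon$ at once. Its regret and constraint violation over $K$ episodes, counted without cancellation, have leading term $\tilde{\mathcal O}(H\sqrt{SAK})$.

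## I. Introduction

Repeated decision tasks often come with many budgets. A delivery service, for instance, may minimize travel time subject to a limit on the expected delay in every district it serves. Episodic CMDPs [2] model such tasks. When the transitions must be learned from trajectories, it is natural to ask how many additional episodes the constraints cost.

Kalagarla, Jain and Nuzzo [1] bounded the number of $\epsilon$-suboptimal episodes by $\tilde{\mathcal O}\big(\frac{SAC^2H^2}{\epsilon^2}\log\frac1\delta\big)$, where $C\le S$ bounds the number of successors of a state-action pair. The unconstrained lower bound is of order $SAH^2/\epsilon^2$ [3]. The obstacle to closing this gap is statistical dependence. The constraints couple all time steps, so the computed policy depends on the same samples that are used to evaluate it.

Our algorithm first explores until every policy mostly visits well-sampled pairs. It then builds one planner that is accurate for every convex combination of the costs, and uses exponential weights to combine the planner's answers.

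**Contribution.** Theorem 1 removes the factor $C^2$ from the bound of [1], in the same model and over the same range of $\epsilon$, with only a logarithmic dependence on $I$. To our knowledge, it is the first minimax-optimal online PAC bound for an arbitrary number of constraints. Theorem 2 dispenses with knowledge of $\epsilon$ and controls every policy played after an initial phase. It uses mixture policies and has an additional term of order $1/\epsilon$.

**Related Work.** The closest result is that of Liu, Li and Yang [4]. They obtain $\tilde{\mathcal O}(SAH^3/\epsilon^2)$ for one constraint and time-dependent transitions, and leave multiple constraints open. For $\epsilon\le1$, Theorem 1 extends their bound to any number of constraints, and saves a factor $H$ when transitions are stationary. Earlier online bounds for many constraints are quadratic in $S$ [5] or carry a factor $\min\{I,S\}$ [6], [7]. With a generative model, the single-constraint problem was settled in [8].

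Learning for many objectives has also been studied without constraints. The works [9], [10] treat a fixed finite family of rewards at the rate $SAH^3/\epsilon^2$. With a generative model, Wang [11] obtains a guarantee that is logarithmic in the number of objectives, by planning after rounding the reward. Our Lemma 4 is of the same kind, and we do not claim that phenomenon as new. We need a version for the unequal sample counts produced by online exploration. The paper [12] states upper and lower bounds proportional to $\min\{I,S\}$ for planning under all preference vectors. Lemmas 3 and 4 exclude such a lower bound for preferences in the probability simplex. They say nothing about preferences that are only bounded entrywise.

Square-root regret without cancellation is proved in [13]–[15], with leading terms that exceed $H\sqrt{SAK}$ by polynomial factors in the tabular case. A recent last-iterate bound for online primal-dual methods is $\tilde{\mathcal O}(\epsilon^{-6})$ [16]. Theorem 2 is a uniform last-iterate guarantee in the sense of [17].

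Our proofs borrow several known ideas:

- Maurey's sparsification [18] and leave-one-out decoupling [19];
- a union bound over update histories [20] and reuse of a holdout sample [21];
- bonuses of order $1/n$ [22] and total-variance bounds [3];
- exponential weights against a best response [23], [24].

## II. Preliminaries

### A. Notation

We write $x=(s,a)$ for a state-action pair, $N=SA$ and $M=SAH$. For a distribution $p$ and a function $f$, the mean and variance are $pf$ and $\mathrm{Var}_pf$. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

### B. Finite-Horizon MDPs

An episode starts at a fixed state $s_1$. At step $h\in[1:H]$, the agent chooses $a_h$ and observes $s_{h+1}\sim p_{x_h}$. Each $p_x$ has at most $C$ states in its support. Policies are randomized, non-stationary and Markov. For a cost $d=(d_h)$, let $V^\pi(d)=\mathbb E^\pi\sum_hd_h(x_h)$.

A *mixture* draws a policy at the start of the episode. If $q_h(s,a)$ is its probability of visiting $(s,a)$ at step $h$, then the Markov policy $\pi_h(a|s)\propto q_h(s,a)$ has the same occupancy $q$, and hence the same values [2].

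*Killed trajectories.* Given rates $\kappa(x)\in[0,1]$, a killed trajectory pays the cost at $x_h$ and then terminates with probability $\kappa(x_h)$. Define
$$\langle f\rangle_\pi=\mathbb E^\pi\sum_{h=1}^Hf_h(x_h)\prod_{t<h}(1-\kappa(x_t)).$$
Then $\langle\kappa\rangle_\pi$ is the probability of being killed. For state functions $F=(F_1,\dots,F_{H+1})$ with $F_{H+1}=0$, put
$$(pF)_h(x)=p_xF_{h+1},\qquad PF=(1-\kappa)\,pF,\qquad \sigma(F)_h(x)=(1-\kappa(x))\mathrm{Var}_{p_x}F_{h+1}.$$
For such $F$, and for costs $d$ with values in $[0,1/H]$,
$$\langle F-PF\rangle_\pi=F_1(s_1),\qquad \langle d\rangle_\pi\le V^\pi(d)\le\langle d\rangle_\pi+\langle\kappa\rangle_\pi.\tag{1}$$
The identity is a telescoping sum. The inequalities hold because killing removes a cost between $0$ and $1$.

### C. Finite-Horizon Constrained MDPs

Let $d_0$ be the objective cost and $d_1,\dots,d_I$ the constraint costs, with per-step values in $[0,1]$. Given thresholds $l_1,\dots,l_I$, the optimal value is
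$$l_0=\min\{V^\pi(d_0):V^\pi(d_i)\le l_i\text{ for all }i\in[1:I]\}.$$

## III. The Learning Problem

As in [1], the agent knows the mean costs and the thresholds $l_1,\dots,l_I$. It does not know $p$ or $l_0$. Let
$$\mathrm{gap}(\pi)=\max_{0\le i\le I}\,[V^\pi(d_i)-l_i]_+.$$
A policy or mixture is *$\epsilon$-optimal* if its gap is at most $\epsilon$. We seek to bound the number of episodes in which the agent's policy is not $\epsilon$-optimal.

**Assumption 1.** Some policy satisfies all the constraints.

In the algorithms and proofs, costs and thresholds are divided by $H$. Per-step costs then lie in $[0,1/H]$, and we may take $l_i\in[0,1]$. The theorems and their consequences are stated in the original units.

## IV. The `CP-CFH` Algorithm

*Algorithm Description.* The Chained-Planning Constrained Fixed-Horizon algorithm uses an accuracy $\eta=2^{-J}\le1/(8H)$, with $J$ even. Set
$$L=\Big\lceil\log_2\frac M\eta\Big\rceil,\quad u=\Big\lceil10\ln\frac{(I+1)M}{\eta\delta}\Big\rceil,\quad \alpha=c_0L^3u,\quad \beta=\frac\alpha\eta,\quad T=\frac\beta\eta,$$
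where $c_0$ is a sufficiently large absolute integer. Each pair has a *level* $k(x)\in[0:2J]$ and a rate $\kappa(x)=2^{-k(x)}$.

Exploration uses two kinds of episodes. *Counting* episodes determine when levels rise. *Recording* episodes only append each observed successor of $x$ to a queue for $x$. Every queue entry is read at most once. An attempt to read from an empty queue is a *shortage*. Ties are always broken in a fixed order.

*Optimistic Planning.* For a probability vector $\lambda$ on $[0:I]$, let $d^\lambda=\sum_i\lambda_id_i$. Let $\Lambda_j$ be the set of empirical distributions of $4^jL$ indices from $[0:I]$, so that $\ln|\Lambda_j|\le4^jLu$. If the indices are drawn independently from $\lambda$, Hoeffding's inequality shows that the resulting $\nu\in\Lambda_j$ satisfies
$$\|d^\nu-d^\lambda\|_\infty\le2^{-j}/H\tag{2}$$
with probability at least $1-2Me^{-2L}\ge1/2$.

The planner holds an empirical distribution $\hat p_x$ of $\beta2^{k(x)}$ samples for each pair with $k(x)\ge1$. Put $\hat P=(1-\kappa)\hat p$, which is zero at level $0$. The routine $\mathrm{Plan}(\lambda)$ samples $\nu\in\Lambda_J$ until (2) holds with $j=J$. It then solves
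$$\hat V^\nu_h(s)=\min_a\big\{d^\nu_h(s,a)-\kappa(s,a)+(\hat P\hat V^\nu)_h(s,a)\big\},\qquad\hat V^\nu_{H+1}=0.\tag{3}$$
It returns the greedy policy and the number $v=\hat V^\nu_1(s_1)-2\eta$. By induction, the expression in braces lies in $[-1,1]$.

*The Mix Routine.* For $t=1,\dots,T$, do the following.

1. Set $\lambda_{t,i}\propto\exp(\eta\sum_{t'<t}g_{t',i})$ for $i\in[0:I]$, and compute $(\pi_t,v_t)=\mathrm{Plan}(\lambda_t)$.
2. Set $l_{t,i}=l_i$ for $i\ge1$. Let $l_{t,0}$ be $(v_t-\sum_{i\ge1}\lambda_{t,i}l_i)/\lambda_{t,0}$, clipped to $[0,1]$.
3. Generate a fresh killed trajectory of $\pi_t$. Let $g_{t,i}$ be its total $d_i$-cost minus $l_{t,i}$.

---

**Algorithm 1: `CP-CFH`.** Let $\eta$ be the largest power of $1/4$ with $\eta\le\epsilon/(14H)$. All levels and visit counters start at zero. During exploration, a pair at level $k\ge1$ holds a *training* batch and a *check* batch for each $h$. Each batch has $\alpha2^k$ samples, and their empirical distributions are $\hat p_{x,h}$ and $\check p_{x,h}$.

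1. With $W_{H+1}=0$, compute $W_h(s)=\max_a\{\kappa(x)+(1-\kappa(x))\hat p_{x,h}W_{h+1}\}$.
2. For all $h$ and all $x$ with $k(x)\ge1$, test whether
$$|(\hat p_{x,h}-\check p_{x,h})W_{h+1}|\le\tfrac1{20}\big(\mathrm{Var}_{\check p_{x,h}}W_{h+1}+\kappa(x)\big).$$
If a test fails, take the first failing $(x,h)$ and *reset* $x$: set its level and counter to zero, discard its batches, and return to line 1.
3. If $W_1(s_1)\le\eta/2$, go to line 6.
4. Play a *round*: one counting and one recording episode of the greedy policy for $W$. Add the visits of the counting episode to the counters.
5. *Promote* each $x$ with $k(x)<2J$ whose counter is at least $16\beta2^{k(x)}$: raise its level by one, zero its counter, and replace all its batches from its queue. Return to line 1.
6. Freeze the levels and read the planner's samples from the queues.
7. Run Mix. Each killed trajectory is obtained by playing an episode and tossing the killing coins.
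8. Play the uniform mixture of $\pi_1,\dots,\pi_T$ for $NT$ episodes, and let $\hat q$ be their empirical occupancy. From then on, play $\hat\pi_h(a|s)\propto\hat q_h(s,a)$, using a fixed action at unvisited $(h,s)$.

The algorithm aborts, and plays an arbitrary policy thereafter, at the $N$th reset, after $700NJT$ rounds, or upon a shortage.

---

**Theorem 1.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Under Assumption 1, `CP-CFH` commits to a Markov policy after at most*
$$\mathcal O\Big(\frac{SAH^2}{\epsilon^2}\,\ln^4\frac{2SAH}{\epsilon}\,\ln\frac{2(I+1)SAH}{\epsilon\delta}\Big)$$
*episodes. With probability at least $1-\delta$, that policy is $\epsilon$-optimal, so the same quantity bounds the number of $\epsilon$-suboptimal episodes.*

The expected computation before commitment is polynomial. For sufficiently small $\epsilon$ and $\delta$, returning a deterministic $\epsilon$-optimal policy requires $\Omega(SAH^2/\epsilon^2)$ episodes in the worst case, already when $I=0$ [3]. In that case our output is deterministic, so the bound is tight up to logarithmic factors. The theorem also has two direct consequences.

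- **Time-dependent transitions.** Using the states $(s,h)$ gives the bound $\tilde{\mathcal O}(SAH^3/\epsilon^2)$.
- **Exact feasibility.** Suppose some policy meets all constraints with a known slack $\zeta\in(0,H]$. Lower the thresholds by $\epsilon'=\epsilon\zeta/(2H)$ and run with tolerance $\epsilon'$. Mixing that policy into an optimal one with weight $\epsilon/(2H)$ shows that the optimum rises by at most $\epsilon/2$. We obtain a feasible $\epsilon$-optimal policy in $\tilde{\mathcal O}(SAH^4/(\epsilon^2\zeta^2))$ episodes.

*Unknown Tolerance.* The second algorithm takes $C$ as input in place of $\epsilon$. One may always use $C=S$.

---

**Algorithm 2: Anytime `CP-CFH`.** Start with an arbitrary baseline policy $\mu_0$ and the largest power $\eta$ of $1/4$ with $\eta\le1/(8H)$. Each *phase* starts without data and uses $\beta=\alpha(1/\eta+C)$ and $T=\beta/\eta$. It repeats the following round.

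1. Let $n(x)$ be the number of visits to $x$ in this phase's counting episodes. Let $k(x)$ be the largest $k\in[1:2J]$ with $n(x)\ge32\beta2^k$, or $0$ if there is none. For $k(x)\ge1$, form $\hat p_x$ from the first $\beta2^{k(x)}$ of these visits.
2. Run Mix on simulated killed trajectories, reading transitions from the queues. Stop after $T$ trajectories, or as soon as $\beta$ have been killed. Abort upon a shortage. If $t_*$ trajectories were generated, set $\mu=\frac1T\big(\sum_{t\le t_*}\pi_t+(T-t_*)\mu_0\big)$.
3. If fewer than $\beta$ were killed, set $\mu_0=\mu$, divide $\eta$ by $4$, and begin a new phase. Otherwise, play $\mu$ for $6T$ counting and $6T$ recording episodes.

---

**Theorem 2.** *Under Assumption 1, the following holds with probability at least $1-\delta$, simultaneously for all $\epsilon\in(0,1]$. Every mixture played by Algorithm 2 after the first*
$$\tilde{\mathcal O}\Big(\Big(\frac{SAH^2}{\epsilon^2}+\frac{SACH}{\epsilon}\Big)\log\frac{I+1}{\delta}\Big)$$
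*episodes is $\epsilon$-optimal. On the same event, for every $K$, the gaps of the first $K$ episodes sum to $\tilde{\mathcal O}\big(H\sqrt{SAK}+SAH^2(H+C)\big)$.*

## V. PAC Analysis

Below, "with high probability" means outside a list of events of probability at most $e^{-u}$ each. For one value of $\eta$, these lists together contain fewer than $((I+1)M/\eta)^9$ events, so their total probability is at most $\delta\eta$. The sum over all phases of Algorithm 2 is therefore at most $\delta$.

For each $x$, draw in advance two independent i.i.d. sequences from $p_x$. They supply the successive transitions from $x$ in counting and in recording episodes, respectively. The queue of $x$ receives a prefix of the second sequence. The *ideal run* omits recording episodes and reads this sequence directly, so that every read is independent of its past. The real and ideal runs agree until the first shortage. We analyze the ideal run and then exclude shortages.

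Let $n(x)$ be the total number of visits to $x$ in counting episodes, and let $y(x)$ be the sum of their conditional expectations. Let $n'(x)$ be the number of entries appended to the queue. In Algorithm 2, these totals restart in each phase. Both kinds of episodes use the same policies. Hence Lemma 1(c) gives, with high probability, after every round,
$$|n(x)-y(x)|\le\tfrac12y(x)+2Hu,\qquad n'(x)\ge\tfrac12y(x)-2Hu.\tag{4}$$
The first inequality holds throughout the ideal run, and the second up to the first shortage. The lemmas used in the next two proofs are in Section V-C.

### A. Proof of Theorem 1

By Lemma 3, the ideal run reaches line 6 with $\langle\kappa\rangle_\pi\le\eta$ for all $\pi$.

A promotion to level $k$ follows its own $8\beta2^k$ counted visits and reads $2H\alpha2^k\le\beta2^k$ entries. Line 6 reads another $\beta2^k$ entries for the last promotion. Thus at most $n(x)/4$ entries have been requested at any time. A request occurs only when $n(x)\ge16\beta\ge36Hu$, and then (4) gives $n'(x)\ge n(x)/3-3Hu\ge n(x)/4$. So there is no shortage.

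Given the final levels, the planner's samples are fresh in the ideal run. Lemma 4(a) therefore applies. By Lemma 5, the uniform mixture of the $\pi_t$ has gap at most $13\eta$. By Lemma 6, $\mathrm{gap}(\hat\pi)\le14\eta\le\epsilon/H$.

The number of episodes before commitment is at most $1400NJT+T+NT=\mathcal O(NL^4u/\eta^2)$. Since $\eta>\epsilon/(56H)$, the theorem follows. ∎

### B. Proof of Theorem 2

Fix a phase. Apply Lemma 4(b) once, and apply Lemma 5 to each of its first $135NJ$ rounds. In these rounds, Lemma 1(c) applied to the kill indicators gives
$$\sum_{t\le t_*}\langle\kappa\rangle_{\pi_t}\le3\beta,\qquad\text{and}\qquad\sum_{t\le t_*}\langle\kappa\rangle_{\pi_t}\ge\beta/2\ \text{ if the phase continues}.\tag{5}$$

*Accuracy.* Since $\beta=\eta T$, Lemma 5 and (5) give
$$\mathrm{gap}(\mu)\le25\eta+(1-t_*/T)\,\mathrm{gap}(\mu_0).$$
A phase ends with $t_*=T$, so its output has gap at most $25\eta$. In each phase after the first, every played mixture therefore has gap at most $25\eta+100\eta=125\eta$.

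*Length.* Let a subscript $r$ denote values at the start of round $r$. Let $z_r(x)=\sum_{t\le t_*}\langle\mathbf 1_x\rangle_{\pi_t}$ be the sum of the conditionally expected simulated visits to $x$ in that round. By (5) and the definition of $\mu$,
$$z_r(x)\le3\beta2^{k_r(x)},\qquad\sum_{r'<r}z_{r'}(x)\le y_r(x)/6.\tag{6}$$
If $k_r(x)=k<2J$, then $n_r(x)<64\beta2^k$, and (4) gives $y_r(x)\le132\beta2^k$. Hence $\sum_{r'\le r}z_{r'}(x)\le25\beta2^k$. Summing over pairs and levels,
$$\sum_r\ \sum_{x:\,k_r(x)<2J}\kappa_r(x)z_r(x)\le50NJ\beta.$$
Pairs at level $2J$ contribute at most $\eta^2HT\le\beta/8$ to the sum in (5). Each continuing round thus contributes at least $3\beta/8$ to the last display, so there are at most $134NJ$ such rounds. The phase lasts $\mathcal O(NJT)=\mathcal O(NL^4u(\eta^{-2}+C/\eta))$ episodes.

*Shortages.* The queue of $x$ is read in round $r$ only if $k=k_r(x)\ge1$. In that case (4) gives $y_r(x)\ge20\beta2^k$. Apply Lemma 1(c) to the simulated visits of the whole phase. By (6), the number of entries requested through round $r$ is at most
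$$\tfrac32\big(y_r(x)/6+3\beta2^k\big)+2Hu\le\tfrac12y_r(x)-2Hu.$$
By (4), that many entries have already been appended.

*Conclusion.* A phase with $\eta\le\epsilon/(125H)$ is not the first, so all its mixtures are $\epsilon$-optimal. Summing the lengths of the earlier phases proves the first claim.

For the second claim, return to the original units. The first phase contributes $\tilde{\mathcal O}(NH^2(H+C))$. The later phases with $\eta\le1/K$ contribute at most $125H$ in total. Each of the $\mathcal O(\log 2K)$ remaining phases contributes
$$\tilde{\mathcal O}\big(H\eta\min\{K,\,N/\eta^2+NC/\eta\}\big)=\tilde{\mathcal O}\big(H\sqrt{NK}+HNC\big).\qquad∎$$

### C. Technical Lemmas

#### 1) Concentration and total variance

**Lemma 1.** *For $\iota>0$, each statement holds with probability at least $1-2e^{-\iota}$.*

*(a) For martingale differences with $|X_t|\le1/\theta$, and all $n$: $|\sum_{t\le n}X_t|\le\theta\sum_{t\le n}\mathbb E_{t-1}X_t^2+\iota/\theta$.*

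*(b) For the empirical distribution $\hat p$ of $n$ independent samples from $p$, and a fixed $f$ with $\theta(\max f-\min f)\le1$: $|(\hat p-p)f|\le\theta\mathrm{Var}_pf+\iota/(\theta n)$.*

*(c) For adapted $Y_t\in[0,R]$ with conditional means $y_t$, and all $n$: $|\sum_{t\le n}(Y_t-y_t)|\le\frac12\sum_{t\le n}y_t+2R\iota$.*

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, the processes $\exp(\pm\theta\sum X_t-\theta^2\sum\mathbb E_{t-1}X_t^2)$ are supermartingales. Ville's inequality gives (a), and (b) is a special case. For (c), take $\theta=1/(2R)$ and bound the conditional variance by $Ry_t$. ∎

**Lemma 2.** *If $|F|\le r$ and $F_{H+1}=0$, then $\langle\sigma(F)\rangle_\pi\le2r\langle|F-PF|\rangle_\pi$. If also $F-PF\le f$ with $f\ge0$, then $\langle\sigma(F)\rangle_\pi\le2r^2+4r\langle f\rangle_\pi$.*

*Proof.* We have $\sigma(F)\le P(F^2)-(PF)^2$, and (1) gives $\langle P(F^2)\rangle\le\langle F^2\rangle$. Thus $\langle\sigma(F)\rangle\le\langle F^2-(PF)^2\rangle\le2r\langle|F-PF|\rangle$. By (1) again, $\langle|F-PF|\rangle=2\langle[F-PF]_+\rangle-F_1(s_1)\le2\langle f\rangle+r$. ∎

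#### 2) Exploration without a dependence on the number of successors

A check batch has no influence on the run until it is discarded, so its tests remain valid. Resets are rare because each requires an inaccurate training batch, and there are few possible update histories.

**Lemma 3.** *With high probability, the ideal run of Algorithm 1 reaches line 6, and its final rates satisfy $\langle\kappa\rangle_\pi\le\eta$ for every $\pi$.*

*Proof.* There are at most $N$ resets and $4NJ$ promotions, hence at most $E=5NJ$ updates. All reads are fresh. We may therefore assign a separate i.i.d. sequence to each batch, indexed by its pair, promotion number, step and type. The batch is a prefix of that sequence.

Put $\gamma=1/60$. For $f:\mathcal S\to[0,1]$ on the state space $\mathcal S$, write $m=p_xf$ and $v=\mathrm{Var}_{p_x}f$. Call a batch of $x$, with empirical distribution $p'$, *accurate for $f$* if
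$$|p'f-m|\le\gamma(v+\kappa(x)),\qquad|p'(f-m)^2-v|\le\gamma(v+\kappa(x)).$$
The variance of $(f-m)^2$ is at most $v$. By Lemma 1(b), for a fixed $f$ and level, inaccuracy has probability at most
$$\rho=4e^{-\gamma^2\alpha}\le e^{-u}(3M)^{-5J}.$$
The empirical variance of an accurate batch is within $2\gamma(v+\kappa(x))$ of $v$. The constant in the test is $3\gamma$, which has two consequences for $f=W_{h+1}$.

- If both batches are accurate, the test passes.
- If the check batch is accurate and the test passes, then
$$|(\hat p_{x,h}-p_x)f|\le5\gamma(v+\kappa(x)).\tag{7}$$

*Step 1: check batches are accurate whenever used.* Fix a pair and a promotion number. Consider a modified run that skips all tests involving that promotion's check batches. Its levels and its at most $E+1$ different functions $W$ are independent of the corresponding sequences. The original and modified runs agree until one of the skipped tests causes a reset, and that reset discards the batches. So every $W$ on which they are tested also occurs in the modified run. A union bound over at most $NEH(E+1)$ events, each of probability at most $\rho$, proves the claim.

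*Step 2: there are fewer than $N$ resets.* Record the updates as a word, writing $x$ for a promotion and $(x,h)$ for a reset. There are at most $(3M)^E$ words. By Step 1, each reset names a training batch that is inaccurate for the current $W_{h+1}$.

Fix a possible word with $N$ resets. Each prefix determines the levels and the batches in use. Through line 1, it therefore defines $W_{h+1}$ as a function of training sequences at steps greater than $h$ only. The $N$ named batches are distinct. Expose the training sequences in the order $h=H,\dots,1$. Given the later steps, the named batches at step $h$ are independent, and each is inaccurate with probability at most $\rho$. All $N$ are thus inaccurate with probability at most $\rho^N$. Summing over words gives $(3M)^{5NJ}\rho^N\le e^{-u}$.

*Step 3: $W$ estimates the largest kill probability.* Suppose all tests pass. Let $\xi_h(x)=(1-\kappa(x))(\hat p_{x,h}-p_x)W_{h+1}$. Let $G_h(x)\ge0$ be $W_h(s)$ minus the expression in braces in line 1. Then $W-PW=\kappa+G+\xi$, and (7) gives $12|\xi|\le\sigma(W)+\kappa$.

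For any policy, put $X=\langle\kappa+G\rangle$. Lemma 2 gives $12\langle|\xi|\rangle\le3X+2\langle|\xi|\rangle$, so $\langle|\xi|\rangle\le X/2$. By (1),
$$X/2\le W_1(s_1)\le3X/2.$$
Consequently $\langle\kappa\rangle_\pi\le2W_1(s_1)$ for every $\pi$, which is the desired bound when exploration stops. The greedy policy has $\langle G\rangle=0$. In every round played, it therefore has $\langle\kappa\rangle\ge\eta/3$.

*Step 4: the number of rounds.* Let $Y$ be the sum of $\kappa(x_h)$ over the steps of a counting episode with $k(x_h)<2J$. Its conditional mean is at least $\eta/3-H\eta^2\ge\eta/5$. One stay of a pair at a level below $2J$ contributes at most $16\beta+H\le17\beta$ to $\sum Y$, and there are at most $4NJ$ such stays. By Lemma 1(c), the conditional means sum to at most $136NJ\beta+4Hu\le137NJ\beta$. Hence there are at most $685NJT$ rounds. ∎

#### 3) Planning for all multipliers

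We pass through the sets $\Lambda_0,\dots,\Lambda_J$ in turn. Their log-cardinalities grow like $4^j$. Along a near-optimal policy, the total variances of the successive value differences shrink like $4^{-j}$. Each scale therefore contributes about the same error.

**Lemma 4.** *Suppose the planner's samples are prefixes of independent i.i.d. sequences from the $p_x$. With high probability, for every $\lambda$, every output $(\pi,v)$ of $\mathrm{Plan}(\lambda)$ satisfies*
$$v\le\min_{\pi'}V^{\pi'}(d^\lambda),\qquad V^\pi(d^\lambda)\le v+5\eta+5\langle\kappa\rangle_\pi.\tag{8}$$
*This holds (a) for any fixed vector of levels if $\beta=\alpha/\eta$, and (b) simultaneously for all vectors of levels if $\beta=\alpha(1/\eta+C)$.*

*Proof.* For each $\nu\in\Lambda_J$, use (2) to fix $\nu_j\in\Lambda_j$ with $\|d^{\nu_j}-d^\nu\|_\infty\le2^{-j}/H$ and $\nu_J=\nu$. Let $V^j$ be the optimal value function of $d^{\nu_j}$ in the true MDP, without killing. Let $V^{-1}=0$, which corresponds to zero cost. Write $\hat V^j=\hat V^{\nu_j}$, $V=V^J$ and $\hat V=\hat V^J$. Backward induction gives $|V^j-V|\le2^{-j}$ and $|\hat V^j-\hat V|\le2^{-j}$.

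Take $m=J/2$ in case (a) and $m=J$ in case (b). Then
$$\hat V=\sum_{j=0}^m(V^j-V^{j-1})+(\hat V^m-V^m)+\sum_{j=m+1}^J(\hat V^j-\hat V^{j-1}).\tag{9}$$
Call these $J+2$ terms *links*. Give the link with index $j$ the weight $w=\eta4^j$, and give the middle link the weight $w=1$. Every link $F$ satisfies $\eta\le w\le1/\eta$ and $w|F|\le3$. Put $\theta=1/(450(J+2))$ and $\omega=\theta\eta/H$, so that $\ln(1/\omega)=\mathcal O(L)$.

*Step 1: concentration.* We claim that, with high probability, for all $\nu$, all links $F$, all $h$ and all $x$ with $k(x)\ge1$,
$$|(\hat p_x-p_x)F_{h+1}|\le2\theta w\,\mathrm{Var}_{p_x}F_{h+1}+\theta\kappa(x)+5\omega.\tag{10}$$
Fix $x$, $h$ and a position in (9). We construct a family $\mathcal F$, independent of the samples of $x$, that approximates every such $F_{h+1}$ within $2\omega$ on the support of $p_x$.

- For the first sum in (9), use the links themselves. Then $\ln|\mathcal F|\le2\cdot4^jLu=2wLu/\eta$.
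- For the other links in case (a), let $\phi\in[-1,1]^H$ range over a grid of mesh $\omega$. Run (3) for a multiplier $\nu'$, replacing the expression in braces at the pair $x$ by $\phi_t$ at each step $t$. The result does not involve the samples of $x$. If each $\phi_t$ is within $\omega$ of the value it replaces, backward induction shows that the result is within $\omega$ of $\hat V^{\nu'}$. Substitute these functions for the empirical values in the link. At most two multipliers and two grid vectors are involved, and $H\le1/\eta=4^m\le w/\eta$. Hence $\ln|\mathcal F|=\mathcal O(wLu/\eta)$.
- For the middle link in case (b), use all functions from the support of $p_x$ to a grid of mesh $\omega$ in $[-2,2]$. Then $\ln|\mathcal F|=\mathcal O(CL)$.

For large $c_0$, in all cases $\iota=u+\ln|\mathcal F|\le\theta^2w\beta$. Condition on the other pairs' samples. Apply Lemma 1(b), with parameter $\theta w$, to each $f\in\mathcal F$ with $w|f|\le4$ on the support of $p_x$. This gives
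$$|(\hat p_x-p_x)f|\le\theta w\mathrm{Var}_{p_x}f+\theta\kappa(x).$$
In case (b), the families do not depend on the levels, so a union bound over the $2J$ sample sizes of $x$ covers all level vectors.

An approximant $f$ of $F_{h+1}$ satisfies $w|f|\le4$ and $\mathrm{Var}f\le2\mathrm{Var}F_{h+1}+8\omega^2$. Passing from $f$ to $F_{h+1}$ thus costs at most $4\omega+8\theta w\omega^2\le5\omega$. This proves (10).

*Step 2: variances of the links.* Let $b=\sum_F|(\hat P-P)F|$, summed over the links. The partial sums of (9) give $|(\hat P-P)\hat V^j|\le b$ for $j\ge m$. Define
$$G=d^\nu+pV-V\ge0,\qquad\hat G=d^\nu-\kappa+\hat P\hat V-\hat V\ge0,\qquad\xi=(\hat P-P)\hat V.$$
Fix any policy, and put $X=\langle\kappa+G+\hat G\rangle$, $\Gamma=\langle b\rangle$ and $r=2^{-j}$. The Bellman inequalities give
$$F-PF\le\begin{cases}r/H+G+\kappa,&F=V^j-V,\quad j\ge-1,\\ r/H+\hat G+2b,&F=\hat V^j-\hat V,\quad j\ge m.\end{cases}$$
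In both cases, Lemma 2 yields $\langle\sigma(F)\rangle\le6r^2+8r(X+\Gamma)$. For $D=V-\hat V$, we have $|D|\le2$ and
$$D-PD=\hat G-G+\kappa(1+pV)-\xi.\tag{11}$$
So Lemma 2 yields $\langle\sigma(D)\rangle\le8(X+\Gamma)$.

The link with index $j$ is a difference of two of these functions. Its total variance is at most $60r^2+48r(X+\Gamma)$. The middle link is $(\hat V^m-\hat V)-D-(V^m-V)$. Since $4^{-m}\le\eta$, its total variance is at most $36\eta+72(X+\Gamma)$. Using $wr^2=\eta$ and $wr\le1$ for the indexed links, every link satisfies
$$w\langle\sigma(F)\rangle\le72(\eta+X+\Gamma).$$
Multiply (10) by $1-\kappa$, apply $\langle\cdot\rangle$, and sum over the links. We obtain $\Gamma\le150(J+2)\theta(\eta+X+\Gamma)$, that is,
$$\Gamma\le(\eta+X)/2.\tag{12}$$

*Step 3: optimism and accuracy.* First take a policy that is greedy for $V$, so that $\langle G\rangle=0$. By (1), (11) and (12), $D_1(s_1)\ge X-\Gamma\ge-\eta/2$. Together with (2), this proves the first inequality in (8).

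Now take the returned policy $\pi$, for which $\langle\hat G\rangle=0$. The same equations give
$$-\eta/2\le D_1(s_1)\le-\langle G\rangle+2\langle\kappa\rangle+\tfrac12\big(\eta+\langle\kappa\rangle+\langle G\rangle\big).$$
Thus $\langle G\rangle\le2\eta+5\langle\kappa\rangle$, and (12) gives $\Gamma\le\frac32\eta+3\langle\kappa\rangle$. By (1), $\hat V_1(s_1)=\langle d^\nu-\kappa+\xi\rangle$, and so
$$V^\pi(d^\nu)\le\hat V_1(s_1)+2\langle\kappa\rangle+\Gamma\le v+\tfrac72\eta+5\langle\kappa\rangle.$$
Replacing $\nu$ by $\lambda$ costs at most $\eta$. ∎

#### 4) Satisfying the constraints

**Lemma 5.** *With high probability, if (8) holds throughout a call of Mix, then after any number $n\le T$ of iterations and for all $i\in[0:I]$,*
$$\sum_{t\le n}\big(V^{\pi_t}(d_i)-l_i\big)\le7\eta T+6\sum_{t\le n}\langle\kappa\rangle_{\pi_t}.$$

*Proof.* Comparing with an optimal policy of the CMDP in (8) gives $v_t\le\sum_{i\ge0}\lambda_{t,i}l_i$. The ratio defining $l_{t,0}$ is therefore at most $l_0\in[0,1]$, and its clipped value lies between that ratio and $l_0$. Hence $l_{t,i}\le l_i$ for all $i$, and $v_t\le\sum_i\lambda_{t,i}l_{t,i}$. By (1) and (8), the mean of $g_{t,i}-\lambda_t\cdot g_t$, given everything before the $t$th trajectory, is at least
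$$V^{\pi_t}(d_i)-l_i-5\eta-6\langle\kappa\rangle_{\pi_t}.$$
Since $|g_{t,i}|\le1$, the standard exponential-weights bound gives
$$\sum_{t\le n}(g_{t,i}-\lambda_t\cdot g_t)\le\frac{\ln(I+1)}\eta+\frac{\eta n}2\le\eta T.$$
By the maximal Azuma–Hoeffding inequality, with high probability the sum of the conditional means exceeds this sum by at most $\sqrt{8Tu}\le\eta T$, for all $n$ and $i$. Combining the three bounds proves the lemma. ∎

#### 5) From a mixture to a Markov policy

**Lemma 6.** *Let $\mu$ be the mixture in line 8 of Algorithm 1. With high probability, $V^{\hat\pi}(d_i)\le V^\mu(d_i)+\eta$ for all $i$.*

*Proof.* Condition on $\mu$. Let $q$ be its occupancy and $\bar\pi$ the Markov policy with that occupancy. Expectations are under $\bar\pi$ unless stated otherwise. Write $q_h(s)=\sum_aq_h(s,a)$, and likewise for $\hat q$. Sums are over triples $(h,s,a)$ with $q_h(s,a)>0$.

Put $\tau=u/(NT)\le\eta^2/(100N)$. By Bernstein's inequality, with high probability,
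$$|\hat q-q|\le\sqrt{2q\tau}+\tau\tag{13}$$
at every triple. Call a triple *rare* if $q<16\tau$. At all other triples, $\hat q/q\ge1/2$ and $(\hat q-q)^2/q\le4\tau$. The event $B$ that a trajectory contains a rare triple has probability at most $16M\tau$.

Fix $i$, and let $U\in[0,1]$ be the total $d_i$-cost of a trajectory. Put $F=(1-U)\mathbf 1_B$ and $R=1-U-F$, which vanishes on $B$. Outside $B$, the likelihood ratio $\Phi=\prod_h\hat\pi_h(a_h|s_h)/\bar\pi_h(a_h|s_h)$ is positive, and
$$1-V^{\hat\pi}(d_i)\ge\mathbb E[R\Phi]\ge\mathbb ER+\mathbb E[R\ln\Phi].$$
Use $\ln z\ge(z-1)-(z-1)^2$ for $z\ge1/2$, together with $\ln z\le z-1$. Outside $B$, these give
$$\ln\Phi\ge\sum_h\Big[\frac{\hat q_h(x_h)}{q_h(x_h)}-\frac{\hat q_h(s_h)}{q_h(s_h)}-\Big(\frac{\hat q_h(x_h)}{q_h(x_h)}-1\Big)^2\Big].$$
For a function $f$ of the trajectory, let $f^\circ_h(s,a)=\mathbb E[f\mid x_h=(s,a)]-\mathbb E[f\mid s_h=s]$. The last display implies $\mathbb E[R\ln\Phi]\ge\sum\hat qR^\circ-4M\tau$. Since $R^\circ=-U^\circ-F^\circ$ and $\mathbb EF\le16M\tau$,
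$$V^{\hat\pi}(d_i)-V^\mu(d_i)\le20M\tau+\sum\hat qF^\circ+\sum\hat qU^\circ.\tag{14}$$

Under $\bar\pi$, the variables $F^\circ_h(x_h)$ are martingale differences, and $\mathbb E[FF_h^\circ]=\mathbb E(F_h^\circ)^2$. Bessel's inequality gives $\sum q(F^\circ)^2\le\mathbb EF^2\le16M\tau$. Since $\sum qF^\circ=0$ and $|F^\circ|\le1$, (13) yields
$$\sum\hat qF^\circ\le\sum q(F^\circ)^2+2M\tau\le18M\tau.$$

The last term of (14) is the average of $NT$ independent copies, under $\mu$, of $Z=\sum_hU_h^\circ(x_h)$. This variable has mean zero and $|Z|\le H$. Let $\bar V$ be the value function of $\bar\pi$ for $d_i$. The Markov property gives $U^\circ=d_i+p\bar V-\bar V$, so
$$Z+Z'=U-\bar V_1(s_1),\qquad Z'=\sum_h\big(\bar V_{h+1}(s_{h+1})-p_{x_h}\bar V_{h+1}\big).$$
Under both $\mu$ and $\bar\pi$, $Z'$ is a martingale sum with second moment $\sum q_h(x)\mathrm{Var}_{p_x}\bar V_{h+1}$. Under $\bar\pi$ it is orthogonal to $Z$, so this moment is at most $\mathrm{Var}\,U\le1$. Thus $\mathbb E^\mu Z^2\le4$, and Bernstein's inequality gives $\sum\hat qU^\circ\le\sqrt{8\tau}+H\tau$ with high probability.

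The right side of (14) is therefore at most $39M\tau+\sqrt{8\tau}\le0.39H\eta^2+0.29\eta\le\eta$. ∎

## VI. Conclusions

For tolerances $\epsilon\le1$, the online PAC complexity of a feasible episodic CMDP with stationary transitions is $SAH^2/\epsilon^2$ up to logarithmic factors. The number of constraints enters only through a logarithm, and the number of successor states does not enter at all. The same leading term is attainable for all tolerances at once. We leave open whether this anytime guarantee holds with Markov policies and without its lower-order dependence on $C$. We have not optimized constants or logarithmic factors.
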